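# Non-Sequential Decentralized Stochastic Control with a Clock: How Many Imaginary Agents Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal non-sequential team can be rewritten in terms of imaginary agents, indexed by the time at which they act. In general the rewriting is exact only if all imaginary agents must use the same decision rules, a constraint that an ordinary sequential team does not have. We ask whether this constraint can be dropped when the $N$ actions are placed at random among $M\ge N$ time slots, each with its own imaginary agent. We consider causal teams with at most $K$ actions per agent, standard Borel measurements and costs in $[0,1]$. One placement rule, the same for all such teams, changes the optimal cost by at most $100N^2(1+\ln K)^{N-1}/\lfloor\log_2M\rfloor$. Among rules that depend on neither the team nor the play, this bound, truncated at one, is optimal up to a factor exponential in $N$. The order $1/\log M$ cannot be improved even by rules tailored to the team and the play. Allowing such rules, we show for $N\ge10$, $K>2^{60}$ and $\varepsilon<1/300$ that the worst-case number of imaginary agents needed for accuracy $\varepsilon$ is $\exp\big((\log K)^{\Theta(N)}/\varepsilon\big)$, which is doubly exponential in $N$.

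## 1 Introduction

A stochastic team is a group of decision makers (DMs) who have different information and one cost. It is *sequential* when the DMs act in an order fixed in advance. Witsenhausen's standard form [16] and static reduction [17] are stated for such teams. In a *non-sequential* team the order may depend on chance and on earlier actions, and a DM need not know its place in that order. The basic well-posedness condition for these systems is Causality, or Property C, introduced by Witsenhausen [15] and developed by Andersland and Teneketzis [1].

Mrani-Zentar, Simpson and Yüksel [11] represent a causal team by $N$ *imaginary* DMs. The $k$th imaginary DM receives the identity and the measurement of the $k$th DM to act, and applies that DM's policy. This model has a fixed order, but its policies are tied together: every imaginary DM must treat a given identity in the same way. Without the tie, each DM in effect learns its rank, and the optimal cost can fall (Example 2.1).

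In this paper we ask whether randomness can replace the tie. The umpire is given $M\ge N$ time slots and calls the DMs in randomly chosen slots. Each slot has its own imaginary DM, whose policy is unconstrained. The result is an ordinary sequential team. Does its optimal cost approach the original one, and how large must $M$ be? Equivalently, how much must a team gain when its members can read a clock?

The closest earlier work is that of Jakobsen, Sørensen and Conitzer [7] on timing extensive-form games, which builds on [6]. They require that each player's own time stamps reveal little about the history. Exact timings of infinite games are studied in [9], and exact timeability is a standing assumption in recent work on computing team equilibria [3]. When each DM acts once, the requirement of [7] is met by consecutive slots with a random start, using $O(N/\varepsilon)$ slots. This does not control the optimal cost of a team, because time stamps that are useless separately can be useful jointly.

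For two DMs with binary actions, our basic example is essentially the discrepancy problem for the greater-than matrix. Its order $1/\log M$ goes back to the triangular projection of Kwapień and Pełczyński [8]; see Avraham and Yehudayoff [2], and Srinivasan and Yehudayoff [14] for the sharp constant. With more DMs, the actions can carry an interactive search for the scale at which the time stamps differ. This effect determines the dependence on $N$ and $K$.

**Contributions.** The results concern causal teams with at most $K$ actions per DM and costs in $[0,1]$.

(i) We construct one clock under which every such team is approximated by its sequential model with error $O\big(N^2(1+\ln K)^{N-1}/\log M\big)$, whatever its measurement spaces. Policies of the sequential model are converted explicitly into policies of the original team (Theorem 3.1).

(ii) For $N\ge10$, $K>2^{60}$ and $\varepsilon<1/300$, we show that $\exp\big((\log K)^{\Theta(N)}/\varepsilon\big)$ imaginary DMs are necessary and sufficient in the worst case. The lower bound holds even if the umpire knows the team, the state of nature and all past actions (Theorem 4.1 and Corollary 4.1).

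(iii) For clocks that depend on neither the team nor the play, we determine the optimal worst-case error for all $K\ge2$ and $M\ge N\ge2$, up to a factor exponential in $N$. In particular, the exponent $N-1$ in (i) is exact for such clocks (Theorem 4.2).

Several tools are borrowed. The upper bound uses a martingale at a random dyadic scale, as in Drucker [4], and random translation of dyadic intervals, as in Petermichl [13]. The lower bounds use the prefix hashing of protocols for greater-than [10, 12] and the backtracking search of Feige, Raghavan, Peleg and Upfal [5]. We prove the versions that we need. Throughout, $\log$ has base 2.

## 2 Causal Teams and Their Sequential Models

### 2.1 An intrinsic model

A team $\mathcal T$ consists of:

1. A probability space $(\Omega,\mathcal F,P)$ and $N\ge2$ DMs.
2. Action sets $\mathbb U^i$ with at most $K$ elements, where $2\le K<\infty$.
3. Measurable measurement functions $y^i=\eta^i(\omega,\mathbf u)$ with values in standard Borel spaces $\mathbb Y^i$, where $\mathbf u=(u^1,\dots,u^N)$.
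4. The set $\Gamma$ of policies $\gamma=(\gamma^1,\dots,\gamma^N)$, with $\gamma^i:\mathbb Y^i\to\mathbb U^i$ measurable.
5. A measurable cost $c(\omega,\mathbf u)\in[0,1]$.

An ordering function $\psi$ assigns a permutation $(s_1,\dots,s_N)$ of the DMs to each $(\omega,\mathbf u)$. Write $\bar u^k=u^{s_k}$ and $\bar y^k=y^{s_k}$. We use the formulation of Causality in [11], in functional form.

**Definition 2.1.** The ordering $\psi$ is *causal* if, for each $k$, both $s_k$ and $\bar y^k$ are measurable functions of $(\omega,\bar u^1,\dots,\bar u^{k-1})$. A team is *causal* if it has such an ordering.

All teams below are causal. The equations $u^i=\gamma^i(y^i)$ then have a unique solution, obtained recursively. Let $J(\gamma)$ be the expected cost and $J^*=\inf_{\gamma\in\Gamma}J(\gamma)$.

### 2.2 Clocks and imaginary decision makers

**Definition 2.2.** Let $M\ge N$. An *$M$-clock* for $(\mathcal T,\psi)$ consists of a random variable $\xi$, independent of $\omega$, and measurable functions
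$$\tau_k=\tau_k(\omega,\xi,\bar u^1,\dots,\bar u^{k-1})\in\{0,\dots,M-1\}$$
with $\tau_1<\dots<\tau_N$ along every play. The clock is *oblivious* if the $\tau_k$ depend on $\xi$ only.

A *timed policy* is any list $\beta=(\beta_0,\dots,\beta_{M-1})\in\Gamma^M$. It generates the actions $\bar u^k=\beta^{s_k}_{\tau_k}(\bar y^k)$, with expected cost $J_\tau(\beta)$.

This is a sequential team with $M$ imaginary DMs. Imaginary DM $t$ observes $(s_k,\bar y^k)$ if $\tau_k=t$ for some $k$, and a blank otherwise. It chooses an element of $\prod_i\mathbb U^i$, of which only the coordinate $s_k$ is used; after a blank nothing is used. Its measurement is a function of $(\omega,\xi)$ and the actions of the imaginary DMs before it. The model of [11] is the *rank clock* $M=N$, $\tau_k=k-1$, with the constraint $\beta_0=\dots=\beta_{N-1}$.

The *value of the clock* is
$$V(\mathcal T,\psi,\tau)=J^*-\inf_\beta J_\tau(\beta)\in[0,1].$$
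We study two worst cases over teams with $N$ DMs and at most $K$ actions each:
$$V(N,K,M)=\sup_{\mathcal T}\ \inf_{\psi,\tau}V(\mathcal T,\psi,\tau),\qquad V^\circ(N,K,M)=\inf_{\tau\text{ oblivious}}\ \sup_{\mathcal T,\psi}V(\mathcal T,\psi,\tau).$$
Here $\psi$ ranges over causal orderings and $\tau$ over $M$-clocks. Clearly $V\le V^\circ$. Let $M(N,K,\varepsilon)$ be the least $M\ge N$ with $V(N,K,M)\le\varepsilon$.

Choosing a policy at random, independently of $(\omega,\xi)$, cannot give an expected cost below the corresponding infimum. We therefore use shared randomness freely.

**Example 2.1.** A fair sign $\sigma$ decides who moves first: DM 1 if $\sigma=1$, and DM 2 otherwise. Actions lie in $\{0,1\}$. The first mover observes $0$, and the second observes the action of the first. The cost is
$$c=\tfrac12\big(1-\sigma\,1_{\{u^1=u^2=0\}}\big).$$
Both actions are $0$ exactly when $\gamma^1(0)=\gamma^2(0)=0$, whatever $\sigma$ is. So every policy has cost $1/2$.

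Under the rank clock, let DM 1 play $0$ only at time $0$ and DM 2 only at time $1$. The cost falls to $1/4$. We return to this team in Section 5. ⋄

## 3 Sequential Approximation with a Universal Clock

### 3.1 Two lemmas

Consider a rooted tree of depth $N$. Nodes of depth less than $N-1$ have at most $K$ children. Nodes of depth $N-1$ have two children, labelled $0$ and $1$.

A *family* $p=(p_1,\dots,p_N)$ assigns to each node $h$ of depth $k-1$ a probability vector $p_k(\cdot|h)$ on its children. Let $p[h]$ be the probability of reaching $h$, and let $\Psi(p)$ be the probability that the last label is $1$. The function $\Psi$ extends to a form that is linear in each $p_k$. Put
$$\mathcal D_k(q,p)=\sum_{h\text{ of depth }k-1}p[h]\;\mathrm{KL}\big(q_k(\cdot|h)\,\|\,p_k(\cdot|h)\big),\qquad \mathcal D=\sum_{k=1}^N\mathcal D_k,$$
where KL is relative entropy in nats. The weights come from $p$, so $\mathcal D_k$ depends on $q$ only through $q_k$.

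**Lemma 3.1.** For families $p,q$ and $\delta_k=q_k-p_k$,
$$\Big|\Psi(q)-\Psi(p)-\sum_k\Psi(p_{<k},\delta_k,p_{>k})\Big|\le2N\,\mathcal D(q,p).$$

**Proof.** Telescoping twice, the expression inside the absolute value equals
$$\sum_{l<k}\Psi(p_{<l},\delta_l,p_{l+1},\dots,p_{k-1},\delta_k,q_{>k}).$$
Fix $l<k$. For a node $a$ of depth $l$, continue from $a$ under $p$ to depth $k-1$. Let $g(a)\in[0,1]$ be the expected total variation distance between $q_k$ and $p_k$ at the node reached. The $(l,k)$ term has absolute value at most
$$\sum_{h\text{ of depth }l-1}p[h]\sum_a|\delta_l(a|h)|\,g(a).$$

With $z=\sqrt{q_l}-\sqrt{p_l}$, we have $|\delta_l|\le2\sqrt{p_l}\,|z|+z^2$ and $\sum_az^2\le\mathrm{KL}(q_l\|p_l)$. By the inequalities of Jensen and Pinsker, $\sum_ap[a]g(a)^2\le\mathcal D_k/2$, where the sum is over all nodes of depth $l$. Cauchy–Schwarz now bounds the term by
$$\sqrt{2\mathcal D_l\mathcal D_k}+\mathcal D_l\le2(\mathcal D_l+\mathcal D_k).$$
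Sum over $l<k$. ⋄

Next let $F(t)$, $t\in\mathbb Z$, be families with period $2^n$ in $t$. Write $F^I$ for their average over an integer interval $I$. A random interval is *uniformly placed* if its left endpoint is uniform modulo $2^n$.

Let $W$ be uniformly placed, of length $2^{j+r}$. Divide it into $2^r$ intervals of length $2^j$, and let $I$ be a uniformly chosen one. Define
$$\Delta(j,r)=E\,\mathcal D(F^I,F^W),\qquad\kappa=1+\ln K.$$

**Lemma 3.2.** For every $r\ge1$, $\ \sum_{j=0}^{n-1}\Delta(j,r)\le2r\kappa^{N-1}$.

**Proof.** Let $W_{n+r}$ be uniformly placed, of length $2^{n+r}$, and let $W_{m-1}$ be a uniformly chosen half of $W_m$. Then $p^m=F^{W_m}$ is a martingale as $m$ decreases, for the filtration $\mathcal G_m=\sigma(W_{m'}:m'\ge m)$. Also $\Delta(j,r)=E\,\mathcal D(p^j,p^{j+r})$.

For a node $h$, define the increments of the running maximum,
$$\theta_m(h)=\max_{m'\ge m}p^{m'}[h]-\max_{m'>m}p^{m'}[h]\ge0,$$
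where an empty maximum is $0$. The variable $\theta_m(h)$ is $\mathcal G_m$-measurable, and
$$p^j[h]\le\sum_{m\ge j}\theta_m(h).\tag{1}$$

Let $A_k=\sum_{h\text{ of depth }k}E\max_mp^m[h]$. We first show that $A_k\le\kappa^k$. For a child $a$ of $h$, (1) gives
$$\max_jp^j[a]\le\sum_m\theta_m(h)\max_{j\le m}p^j(a|h).$$
By Doob's maximal inequality, a martingale in $[0,1]$ that starts at $x$ has expected maximum at most
$$\int_0^1\min\{1,x/v\}\,dv=x+x\ln(1/x).$$
Summed over the children of $h$, these bounds give one plus an entropy, which is at most $\kappa$. Conditioning the $m$th term on $\mathcal G_m$ yields $A_{k+1}\le\kappa A_k$. Since $A_0=1$, the claim follows.

Now fix $h$. Let $\mathrm{Ent}_m$ be the entropy of $p^m(\cdot|h)$, and let $Y_j=\mathrm{KL}(p^j(\cdot|h)\|p^{j+r}(\cdot|h))$. The martingale property gives
$$E[Y_j|\mathcal G_{j+r}]=\mathrm{Ent}_{j+r}-E[\mathrm{Ent}_j|\mathcal G_{j+r}].$$
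These terms telescope along each residue class of $j$ modulo $r$. Hence
$$E\Big[\sum_{j:\,j+r\le m}Y_j\,\Big|\,\mathcal G_m\Big]\le r\ln K,$$
with $\ln2$ in place of $\ln K$ when $h$ has depth $N-1$. Apply (1) to $p^{j+r}[h]$ and sum over $h$:
$$\sum_j\Delta(j,r)\le r\Big(\ln K\sum_{k=0}^{N-2}\kappa^k+\kappa^{N-1}\ln2\Big)\le2r\kappa^{N-1}.\qquad ⋄$$

### 3.2 The approximation theorem

Let $n=\lfloor\log M\rfloor$. Choose a scale $j$ uniformly from $\{0,\dots,n-1\}$. Given $j$, choose independently $X$ uniform on $\{0,\dots,2^n-1\}$ and $Z_1,\dots,Z_N$ uniform on $\{0,\dots,2^j-1\}$. Set
$$\tau_k=X+(k-1)2^j+Z_k.\tag{2}$$
If this gives $\tau_N\ge2^n$, use $\tau_k=k-1$ instead. This defines an oblivious $M$-clock.

Given a timed policy $\beta$, define a random policy $\gamma\in\Gamma$ by
$$\gamma^i=\beta^i_{(X+Z_i)\bmod2^n},\qquad i=1,\dots,N.\tag{3}$$
Thus each DM uses an invented time stamp, drawn before play and unrelated to its rank.

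**Theorem 3.1.** For every causal team with at most $K$ actions per DM and cost in $[0,1]$, every causal ordering and every timed policy $\beta$, the clock (2) and the policy (3) satisfy
$$|J_\tau(\beta)-E\,J(\gamma)|\le\frac{100N^2(1+\ln K)^{N-1}}{\lfloor\log M\rfloor}.$$
In particular, the right side bounds $V^\circ(N,K,M)$ and $V(N,K,M)$.

**Proof.** We prove the bound for each fixed $\omega$.

**Step 1.** The histories $(\bar u^1,\dots,\bar u^{k-1})$, $k\le N$, form a tree. Give each history of length $N-1$ the children $0$ and $1$.

For $0\le t<2^n$ and $k<N$, let $F_k(t)(\cdot|h)$ be the point mass at the action $\beta_t^{s_k}(\bar y^k)$ taken after $h$. Let $F_N(t)(1|h)$ be the cost incurred if the last DM acts after $h$ at time $t$. The cost under times $t_1,\dots,t_N$ is then $\Psi(F_1(t_1),\dots,F_N(t_N))$. Extend $F$ periodically.

The event $\tau_N\ge2^n$ in (2) has probability at most $E[N2^{j-n}]\le N/n$. Up to this error, we may use (2) without the correction, together with the periodic $F$.

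**Step 2.** Fix $j$, and call intervals of length $2^j$ *cells*. For $j\le m\le n$, divide a uniformly placed interval of length $2^m$ into $R=2^{m-j}$ cells $I_0,\dots,I_{R-1}$. With $d$ uniform and indices taken modulo $R$, put
$$C_{j,m}=E\,\Psi\big(F_1^{I_d},F_2^{I_{d+1}},\dots,F_N^{I_{d+N-1}}\big).$$
By multilinearity and periodicity, $C_{j,n}$ is the expected cost under (2) at scale $j$.

At the other end, $C_{j,j}$ is the expected cost under (3) at scale $j$. Indeed, $s_k$ is determined by the past and differs from $s_1,\dots,s_{k-1}$. So $Z_{s_k}$ is uniform given $X$ and the past.

**Step 3.** We compare $C_{j,m+1}$ with $C_{j,m}$. Let $R=2^{m-j}$ and $r=m-j+2$. Take a uniformly placed interval $W$ of $4R=2^r$ cells. Let $B$ consist of $2R$ consecutive cells of $W$, starting at an independent offset that is uniform on $\{0,\dots,2R-1\}$. Then $B$ is uniformly placed. Label its cells $I_0,\dots,I_{2R-1}$.

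From a label $d$, obtain $d_k$ by moving $k-1$ steps cyclically in $B$. Obtain $d'_k$ by moving $k-1$ steps cyclically in the half of $B$ that contains $d$. Put $q^d=(F_k^{I_{d_k}})_k$ and $\tilde q^d=(F_k^{I_{d'_k}})_k$.

Let $\mathcal E$ be the set of labels among the last $N-1$ of their half, so that $|\mathcal E|\le2N$. For $d\notin\mathcal E$ we have $d_k=d'_k$ for all $k$. Therefore
$$C_{j,m+1}-C_{j,m}=\frac1{2R}\,E\sum_{d\in\mathcal E}\big[\Psi(q^d)-\Psi(\tilde q^d)\big].\tag{4}$$

For each $k$, the maps $d\mapsto d_k$ and $d\mapsto d'_k$ are permutations that agree outside $\mathcal E$. They therefore map $\mathcal E$ onto the same set. Consequently, when each term of (4) is expanded about $p=F^W$ by Lemma 3.1, all constant and linear terms cancel.

Given $W$, a cell of $B$ with a fixed label equals any given cell of $W$ with probability at most $1/(2R)$. This is twice the uniform probability. Applying this to each $\mathcal D_k$ gives
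$$E\,\mathcal D(q^d,F^W)\le2\Delta(j,r),\qquad E\,\mathcal D(\tilde q^d,F^W)\le2\Delta(j,r).$$
Hence
$$|C_{j,m+1}-C_{j,m}|\le\frac{2N}{2R}\cdot2N\cdot4\Delta(j,r)=32N^2\,2^{-r}\Delta(j,r).$$

**Step 4.** Sum over $m$, average over $j$, and use Lemma 3.2:
$$\frac1n\sum_j|C_{j,n}-C_{j,j}|\le\frac{64N^2\kappa^{N-1}}n\sum_{r\ge2}r2^{-r}=\frac{96N^2\kappa^{N-1}}n.$$
Adding the error $N/n$ from Step 1 proves the inequality. The last assertion follows from $E\,J(\gamma)\ge J^*$. ⋄

**Remark 3.1.** Neither (2) nor (3) involves the cost. The theorem therefore bounds the total variation distance between the two laws of $(\omega,\mathbf u)$. Also, (3) takes finitely many values. If $\beta$ is nearly optimal for the sequential model, one of these values is nearly optimal for the original team.

## 4 Lower Bounds on the Number of Imaginary Decision Makers

In this section $n=\lceil\log M\rceil$, $w\ge2$ is an integer, and $b=20(w+1)$.

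### 4.1 Comparing time stamps with short messages

Write each time as an $n$-digit binary string, followed by zeros. For $t\ne t'$, let $\lambda(t,t')\in\{0,\dots,n-1\}$ be the length of their longest common prefix. Then
$$t<t'<t''\quad\Longrightarrow\quad\lambda(t,t'')=\min\{\lambda(t,t'),\lambda(t',t'')\}.\tag{5}$$
Given a finite set $D$ of nonnegative integers, the *level* of the pair $(t,t')$ is $\ell=|\{d\in D:d\le\lambda(t,t')\}|$.

**Lemma 4.1.** Let $|D|\le w+1$. Using fresh shared randomness, one can compute a *fingerprint* of $4(w+1)$ bits from $(t,D)$, and one from $(t',D)$. From the two fingerprints one can then compute either of the following:

(i) a *report* $\tilde\ell\ge\ell$ that equals $\ell$ with probability at least $15/16$;

(ii) a *signed report* $(\hat\ell,\zeta)$, with $\zeta\in\{-1,0,1\}$, such that $E[\zeta g(\hat\ell)]=\frac78g(\ell)$ for every function $g$.

**Proof.** Let $d_1<\dots<d_{|D|}$ be the elements of $D$. For each $s$, apply an independent uniformly random function with values in $\{0,1\}^4$ to the prefix of length $d_s$. The two values match if $s\le\ell$. For $s>\ell$ they match independently with probability $1/16$. For (i), report the length of the initial run of matches.

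For (ii), let $e_s=1$ at a match and $e_s=-1/15$ otherwise, so that $Ee_s=1_{\{s\le\ell\}}$. Put $\pi_0=1$, $\pi_s=e_1\cdots e_s$, $\pi_{|D|+1}=0$ and $\alpha_s=\pi_s-\pi_{s+1}$. Then
$$E\alpha_s=1_{\{s=\ell\}},\qquad\sum_{s=0}^{|D|}|\alpha_s|\le1+2\sum_{k\ge1}15^{-k}=\tfrac87.$$
Output $(s,\operatorname{sgn}\alpha_s)$ with probability $\frac78|\alpha_s|$, and $(0,0)$ with the remaining probability. ⋄

### 4.2 Clocks tailored to the team

We define a team $\mathcal Z$ whose only exogenous variable is a fair sign $\sigma$. Call an index $i<N$ *reversed* if $(-1)^i=\sigma$. The order is obtained from $1,\dots,N$ by exchanging $i$ and $i+1$ for each reversed $i$. It is therefore either $2,1,4,3,\dots$ or $1,3,2,5,4,\dots$. In both orders, DM $i$ comes after DMs $1,\dots,i-2$.

Each action set is $\{0,1\}^b\cup\{\bot\}$. DM $i$ observes $\bot$ if some DM before it in the order has played $\bot$. Otherwise it observes $(u^1,\dots,u^{i-2})$.

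The first bit of $u^N$ is read as a guess of $\sigma$. The cost is $0$ if nobody plays $\bot$ and the guess is right, and $1$ otherwise.

We have $J^*=1/2$. Indeed, a solution of the closed-loop equations that contains no $\bot$ is a solution for both values of $\sigma$. So every policy has cost $1/2$ or $1$, and constant policies avoiding $\bot$ have cost $1/2$.

The action $\bot$ forces the order. Suppose an initial segment of the order has acted without playing $\bot$. Every remaining DM except the next one has a measurement that still depends on an action not yet taken. Hence all causal orderings agree with the stated one on plays without $\bot$, which are the only plays used below.

**Theorem 4.1.** Let $N\ge10$ and $H=\lfloor(N-4)/6\rfloor$. For every causal ordering $\psi$ and every $M$-clock $\tau$,
$$V(\mathcal Z,\psi,\tau)\ge\frac1{300}\min\Big\{1,\frac{w^H}{\lceil\log M\rceil}\Big\}.$$

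**Proof.** Let $\varepsilon=V(\mathcal Z,\psi,\tau)$, and let $t_i$ be the time at which DM $i$ acts. Put $L=N-3$ and $\lambda_i=\lambda(t_i,t_{i+1})$ for $i\le L$.

The team learns $\sigma$ if it sees $\lambda_i$ change with $i$ (Step 2), or if it finds $\lambda_L$ exactly (Step 3). If it sees few changes, it can find $\lambda_L$ by a search (Step 4).

**Step 1: Hiding messages from the umpire.** In a *protocol*, each DM $i\le N-2$ computes a message $\mu_i\in\{0,1\}^b$ from $t_i$, the messages $\mu_1,\dots,\mu_{i-2}$ and shared randomness $\rho$. A *score* $S\in[-1,1]$ is then computed from $\rho$ and all the messages.

Implement a protocol as a random timed policy as follows. DM $i\le N-2$ plays the bitwise sum of $\mu_i$ and a shared uniform string, independent of everything else. Later DMs remove this mask. DM $N-1$ plays the zero string. DM $N$ guesses $+1$ with probability $(1+S)/2$. The expected cost is $\frac12-\frac12E[\sigma S]$, so
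$$E[\sigma S]\le2\varepsilon.\tag{6}$$

The mask of DM $i$ affects nothing before DM $i$ acts. Hence, given $(\sigma,\xi,\rho)$, the actions $u^1,\dots,u^{N-2}$ are independent and uniform. The times $t_1,\dots,t_{N-2}$ are functions of these actions and $(\sigma,\xi)$. Thus $(\sigma,t_1,\dots,t_{N-2})$ is independent of $\rho$, and its law is the same for every protocol.

**Step 2: Levels rarely change.** Consider a protocol that uses at most $4(w+1)$ bits per message. Let $i<L$, and let $D$ be a set of at most $w+1$ nonnegative integers determined by $\rho,\mu_1,\dots,\mu_{i-2}$. Write $\ell_z$ for the level of $(t_z,t_{z+1})$ relative to $D$. We claim that
$$P(\ell_i\ne\ell_L)\le8\varepsilon.\tag{7}$$

If $z$ is reversed, then $t_{z-1}<t_{z+1}<t_z<t_{z+2}$, for those DMs that exist. By (5), $\lambda_z\ge\lambda_{z\pm1}$. Consequently,
$$\text{if }\ell_z<\ell_{z-1}\text{ or }\ell_z<\ell_{z+1},\text{ then }\sigma=-(-1)^z.\tag{8}$$

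All DMs from $i$ onward know $D$. Append fresh fingerprints to their messages, giving a report $\tilde\ell_z$ for every $i\le z\le L$. Append further fresh fingerprints, giving signed reports at $i$ and at $L$. Each DM adds at most four fingerprints, so its message fits in $b$ bits.

Let $(x,x')$ be $(i,L)$ or $(L,i)$. For an integer $l$, move from $x$ to $x'$ and stop at the first $z$ with $\tilde\ell_z<l$. Put $G(l)=-(-1)^z$, or $G(l)=0$ if there is no such $z$. Use the score
$$S=\zeta_x\zeta_{x'}\,1_{\{\hat\ell_x>\hat\ell_{x'}\}}\,G(\hat\ell_x).$$

Condition on $\sigma$, the times $t_1,\dots,t_{N-2}$ and $D$. By Lemma 4.1(ii), the conditional mean of $\sigma S$ is $(7/8)^2\,1_{\{\ell_x>\ell_{x'}\}}$ times that of $\sigma G(\ell_x)$.

Suppose $\ell_x>\ell_{x'}$, and let $z$ be the first index on the way with $\ell_z<\ell_x$. Reports are never too small, so the walk defining $G(\ell_x)$ does not stop before $z$. It stops at $z$ with probability at least $15/16$, and then $G(\ell_x)=\sigma$ by (8). Therefore
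$$E[\sigma S]\ge(7/8)^3P(\ell_x>\ell_{x'})\ge\tfrac12P(\ell_x>\ell_{x'}).$$
Applying (6) to both choices of $(x,x')$ proves (7).

**Step 3: $\lambda_L$ is rarely found.** In a protocol with at most $4(w+1)$ bits per message, let an integer $d\ge0$ be determined by $\rho,\mu_1,\dots,\mu_{L-2}$. We claim that
$$P(d=\lambda_L)\le3\varepsilon.\tag{9}$$

Let DMs $L$ and $L+1$ append fingerprints for $D=\{d\}$, and also the $(d+1)$st digits $x_L,x_{L+1}$ of their times. Use the score
$$S=(-1)^L\,\zeta\,1_{\{\hat\ell=1\}}\,(x_L-x_{L+1}).$$
If $\lambda_L<d$, its conditional mean is zero. If $\lambda_L>d$, the digits agree. If $\lambda_L=d$, then $x_L-x_{L+1}=\operatorname{sgn}(t_L-t_{L+1})=(-1)^L\sigma$. Thus $E[\sigma S]=\frac78P(d=\lambda_L)$, and (6) gives (9).

**Step 4: The search.** Let $q=\lceil n/w^H\rceil$. Using $\rho$, choose $a$ uniformly from $\{0,\dots,q-1\}$. Build a tree whose root is the integer interval $[aw^H,(a+1)w^H)$. An interval of length greater than one has its $w$ equal subintervals as children. A singleton has one child, a copy of itself.

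Starting at the root, run $R=2H$ rounds. In round $r$, let $D$ be the set of endpoints of the children of the current node, viewed as half-open intervals. DMs $3r-2$ and $3r-1$ send fingerprints for $D$. The report either places $\lambda_{3r-2}$ in a child, or places it outside the current node. In the first case move to that child. In the second case move to the parent, or stay if at the root.

The DMs of each round hear all earlier rounds, so this is a protocol. Let $d$ be the left endpoint of the final node. Since $3R-1\le L-2$, (9) applies to $d$, and (7) applies to each round.

Let $A$ be the event that the root contains $\lambda_L$, so $P(A)=1/q$. Call a round *bad* if its report differs from $\ell_L$, taken relative to that round's $D$. On $A$, consider the distance in the tree from the current node to the copy of $\{\lambda_L\}$ at depth $R$. It starts at $R$, increases by at most one in a bad round, and decreases by one in every other round. If at most $R/4$ rounds are bad, the final distance is at most $R/2=H$. The final node is then a copy of $\{\lambda_L\}$, so $d=\lambda_L$.

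Let $B_1$ count the rounds whose report differs from $\ell_{3r-2}$. Let $B_2$ count the rounds with $\ell_{3r-2}\ne\ell_L$. There are at most $B_1+B_2$ bad rounds. Lemma 4.1(i) gives $E[B_1|A]\le R/16$, and (7) gives $EB_2\le8\varepsilon R$. By Markov's inequality,
$$P(B_1>R/8\mid A)\le\tfrac12,\qquad P(B_2>R/8)\le64\varepsilon.$$
With (9) we obtain
$$3\varepsilon\ge P(d=\lambda_L)\ge\frac1{2q}-64\varepsilon.$$
Hence $\varepsilon\ge1/(134q)$. Since $q\le2\max\{1,n/w^H\}$, the theorem follows. ⋄

For $K>2^{60}$, take $w=\lceil(\log K)/20\rceil-2$. Then $w\ge2$, $2^b+1\le K$ and $\log K\le20(w+2)$. It follows that
$$w\ge\max\big\{(\log K)/40,\ (\log K)^{1/7}\big\}.\tag{10}$$

**Corollary 4.1.** For $N\ge10$, $K>2^{60}$ and $0<\varepsilon<1/300$,
$$\frac{(\log K)^{N/105}}{600\,\varepsilon}\le\log M(N,K,\varepsilon)\le\frac{(\log K)^{2N}}{\varepsilon}.$$

**Proof.** If $V(N,K,M)\le\varepsilon$, Theorem 4.1 gives $2\log M\ge\lceil\log M\rceil\ge w^H/(300\varepsilon)$. Now use (10) and $H\ge N/15$. For the upper bound, apply Theorem 3.1 with $\log M=\lceil100N^2\kappa^{N-1}/\varepsilon\rceil$, noting that $\kappa\le\log K$ and $101N^2\le60^{N+1}$. ⋄

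### 4.3 The exact exponent for oblivious clocks

**Theorem 4.2.** There is an absolute constant $C$ such that, for all $K\ge2$ and $M\ge N\ge2$,
$$C^{-N}\Phi\le V^\circ(N,K,M)\le C^N\Phi,\qquad\text{where }\Phi=\min\Big\{1,\frac{(\log K)^{N-1}}{\log M}\Big\}.$$

**Proof.** The upper bound follows from Theorem 3.1. For $K\le2^{60}$, the lower bound follows from Proposition 5.1 below. So let $K>2^{60}$, with $w$ as in (10). Let $\tau$ be an oblivious clock whose value is at most $\varepsilon$ for every $(\mathcal T,\psi)$.

**Step 1.** Fix $i<N$. We now use protocols in which all $N$ DMs send $b$ bits. Each DM hears all DMs of lower index, except that DM $i+1$ does not hear DM $i$.

For a fixed value of the shared randomness, such a protocol defines a team whose actions are the messages and whose cost is $\frac12(1-\sigma S)$. Here $\sigma$ is a fair sign. The ordering is $1,\dots,N$ if $\sigma=1$, and has $i$ and $i+1$ exchanged otherwise. The measurements do not involve $\sigma$, so $J^*=1/2$ and $E[\sigma S]\le2\varepsilon$. Averaging over the shared randomness gives
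$$E[S\mid\text{natural order}]-E[S\mid i,i+1\text{ exchanged}]\le4\varepsilon.\tag{11}$$

We describe *ideal* protocols, in which levels are obtained exactly in a fixed number $Q\le N$ of comparisons. To implement one, replace each exact level by a fresh signed report, announce the signs, and multiply the score by their product. A DM that makes a comparison uses the other DM's fingerprint and its own time. Apply Lemma 4.1(ii) to the comparisons from last to first. This shows that, for fixed times, the implementation multiplies the mean score by $(7/8)^Q$.

Suppose an ideal score takes values in $\{0,1\}$ and always vanishes when $i$ and $i+1$ are exchanged. By (11), in the natural order it equals $1$ with probability at most
$$\varepsilon'=4(8/7)^N\varepsilon.$$

**Step 2.** Let $q=\lceil n/w^{N-1}\rceil$. Choose $B_0$ uniformly among the intervals $[aw^{N-1},(a+1)w^{N-1})$, $0\le a<q$. As before, intervals are divided into $w$ equal children, and comparing *relative to an interval* means taking $D$ to be the endpoints of its children.

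For $1\le k\le N-1$, consider the following ideal protocol.

- DM 1 holds $B_0$.
- For $2\le l\le k$, DM $l$ compares its time with that of DM $l-1$, relative to the interval held by DM $l-1$. It holds and announces the indicated child, or the first child if none is indicated.
- DM $k+1$ does the same, but compares with DM $k-1$, relative to the interval of DM $k-1$. If $k=1$, it holds $B_0$.
- If $k\le N-2$, DM $k+2$ holds the interval of DM $k$.

DM $k+1$ does not listen to DM $k$, and DM $k+2$ does not listen to DM $k+1$. Thus Step 1 applies with $i=k$, and also with $i=k+1$ when $k\le N-2$.

Put $\lambda_l=\lambda(\tau_l,\tau_{l+1})$. Let $A_k$ be the event that $\lambda_1\in B_0$ and
$$\lfloor\lambda_l/w^{N-1-l}\rfloor=\lfloor\lambda_{l+1}/w^{N-1-l}\rfloor\quad\text{for all }l<k.$$
On $A_k$, in the natural order, induction shows that each DM $l\le k$ holds an interval of length $w^{N-l}$ containing $\lambda_l$. DM $k+1$ holds the same interval as DM $k$. For $k\ge2$ this is because $\lambda(\tau_{k-1},\tau_{k+1})=\min\{\lambda_{k-1},\lambda_k\}$ lies in that interval.

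**Step 3.** Let $k\le N-2$. If DMs $k,k+1,k+2$ do not all hold the same interval, the score is $0$. Otherwise, use their fingerprints to obtain the levels $\ell,\ell'$ of the pairs $(k,k+1)$ and $(k+1,k+2)$, relative to the common interval.

By (5), the score $1_{\{\ell<\ell'\}}$ vanishes when $k,k+1$ are exchanged. Likewise, $1_{\{\ell>\ell'\}}$ vanishes when $k+1,k+2$ are exchanged. In the natural order, $\ell\ne\ell'$ on $A_k\setminus A_{k+1}$. Hence
$$P(A_k\setminus A_{k+1})\le2\varepsilon'.$$

For $k=N-1$, the last two DMs hold intervals of length $w$. Each also sends the digits of its time in positions $d+1$, for $d$ in its interval. If the intervals agree and contain $\lambda(t_{N-1},t_N)$, one comparison finds this number, and the digits then show which time is smaller. Score $1$ if this establishes $t_{N-1}<t_N$, and $0$ otherwise. This gives $P(A_{N-1})\le\varepsilon'$.

Each protocol makes at most $N$ comparisons. A DM sends at most two fingerprints, a child index with a sign, and $w$ digits, which fit in $b$ bits. Finally,
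$$1/q=P(A_1)\le2N\varepsilon'=8N(8/7)^N\varepsilon.$$
Together with $q\le2\max\{1,n/w^{N-1}\}$ and (10), this proves the lower bound. ⋄

## 5 Example

We return to Example 2.1. Let DM 1 play $0$ exactly at times in a set $A$, and DM 2 exactly at times in a set $B$. Let $t_1,t_2$ be the times that the clock assigns to DMs 1 and 2 when the first mover plays $0$. Then $\sigma=\operatorname{sgn}(t_2-t_1)$, and the cost falls below $1/2$ by
$$\tfrac12E\big[\sigma\,1_A(t_1)\,1_B(t_2)\big].\tag{12}$$

First take consecutive slots $(T,T+1)$, with $T$ uniform on $\{0,\dots,3q-1\}$. The law of either DM's time changes by only $1/(3q)$ in total variation when $\sigma$ changes. So this clock is an arbitrarily good timing in the sense of [7]. Yet with $A=3\mathbb Z$ and $B=3\mathbb Z+1$, the gain (12) is $1/12$ for every $q$.

In particular, the bound on one player's gain in Theorem 8 of the arXiv version of [7] does not extend to other players who use their time stamps, although its wording allows them. The application to Nash equilibria there needs only the case in which the other players ignore time.

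The next bound is the standard discrepancy argument for greater-than (see [2, 14]), in our setting.

**Proposition 5.1.** For all $K\ge2$ and $M\ge N\ge2$, $\ V(N,K,M)\ge1/(8\lceil\log M\rceil)$. Hence, for fixed $N$ and $K$, $V(N,K,M)=\Theta(1/\log M)$.

**Proof.** Add $N-2$ DMs with a single action to Example 2.1. Every causal ordering puts the first mover before the second, because the second observes its action.

Let $n=\lceil\log M\rceil$, and choose $d$ uniformly from $\{0,\dots,n-1\}$. Attach independent fair signs to the prefixes of length $d$, and let $\chi(t)$ be the sign of the prefix of $t$. Let $x(t)=1$ if digit $d+1$ of $t$ is $0$, and $x(t)=-1$ otherwise.

With equal probabilities, set $(f,g)=(\chi x,\chi)$ or $(f,g)=(\chi,-\chi x)$. For fixed $t\ne t'$, both $f(t)$ and $g(t')$ have mean zero, and
$$E[f(t)g(t')\mid d]=1_{\{\lambda(t,t')\ge d\}}\,\frac{x(t)-x(t')}2=1_{\{\lambda(t,t')=d\}}\operatorname{sgn}(t'-t).$$
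With $A=\{f=1\}$ and $B=\{g=1\}$, the mean of (12) is $\frac18E[\sigma(1+\sigma/n)]=1/(8n)$. The matching upper bound is Theorem 3.1. ⋄

**Remark 5.1.** Finiteness of the action sets cannot be dropped from Theorem 3.1. Take two DMs ordered by $\sigma$, with actions in $\{0,1,2,\dots\}\cup\{\bot\}$. Each observes only whether an earlier DM has played $\bot$. The cost is $1$ if anyone plays $\bot$, and $\frac12(1-\sigma\operatorname{sgn}(u^2-u^1))$ otherwise. As for $\mathcal Z$, the order is forced and $J^*=1/2$. Under any clock, the DMs achieve cost $0$ by playing their times.

## 6 Conclusion

A causal team with finite action sets and bounded cost can be approximated arbitrarily well by an unconstrained sequential team of imaginary DMs, using a clock that does not depend on the team. For fixed $N$ and $K$, the best worst-case error has order $1/\log M$. For $N\ge10$, $K>2^{60}$ and $\varepsilon<1/300$, the number of imaginary DMs required is doubly exponential in $N$.

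Two points remain open. For clocks tailored to the team, our bounds place the exponent of $\log K$ between $\lfloor(N-4)/6\rfloor$ and $N-1$. Also, we have not optimized the threshold $2^{60}$, and we have not proved the doubly exponential lower bound for smaller action sets.
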